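# Chebyshev Thresholds for Robust Support Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many features must be selected so that, after any $\tau$ of them are deleted, the rest retain a fraction $\rho$ of the value of the best $s$ undeleted features. For concave objectives with condition number $\kappa$, Bogunovic, Zhao and Cevher obtained $\rho$ of order at most $\kappa^{-3}$ with $k=s+\tau$ features. We determine how far this guarantee can be improved. For least squares, the required number of features is $\Theta(k\min\{s,\tau\}^{j-1})$ whenever $\rho_{j-1}<\rho<\rho_j$. Here $\rho_j=1-T_j\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, and $T_j$ is the $j$-th Chebyshev polynomial. When $\tau$ is a constant fraction of $k$, the exponent of $k$ is therefore the worst-case number of conjugate gradient iterations needed for accuracy $\rho$. The lower bound holds with unlimited computation and against non-adaptive deletions, and a deterministic polynomial-time algorithm matches it. For general concave objectives in the same regime, the required number jumps from linear to exponential at $\rho_1=4\kappa/(\kappa+1)^2$.

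## 1 Introduction

Many feature selection problems ask for a small set $A\subseteq V=[d]$ that maximizes

$$f(A):=\max_{\operatorname{supp}(x)\subseteq A} l(x)-l(0), \tag{1}$$

where $l:\mathbb R^d\to\mathbb R$ is $m$-strongly concave and $L$-smooth. The basic example is least squares, $l(x)=-\|y-Xx\|^2$. We write $\kappa=L/m$.

Selected features can become unavailable, for example when sensors fail. One then wants a set $S$ whose surviving part competes with a solution chosen after the failures are known:

$$f(S\setminus E)\ \ge\ \rho\, f(\mathrm{OPT}_{(s,V\setminus E)})\qquad\text{for all }E\subseteq V,\ |E|\le\tau. \tag{2}$$

Here $\mathrm{OPT}_{(s,V\setminus E)}$ is a best set of at most $s$ features outside $E$.

Bogunovic, Zhao and Cevher [1] gave the first guarantee of this kind, for a set of size $k=s+\tau$. They state it for the deletion $E_S^*$ that minimizes $f(S\setminus E)$, but their proof applies to every $E$. Inserting their parameter bounds into their Corollary 1 gives a factor of at most $\kappa^{-3}$. We ask how large $\rho$ can be, both at size $k$ and when more features are allowed.

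**Background and related work.** Without deletions, a constant factor more features suffices. The function $f$ has submodularity ratio at least $1/\kappa$, so Greedy reaches any $\rho<1$ with $\lceil\kappa s\ln\frac1{1-\rho}\rceil$ features [2, 3]. The computational necessity of the factor $\kappa$ is studied in [4].

For submodular objectives, the robust problem was introduced in [5], and constant factors were obtained in [6, 7]. Robust summaries of size nearly linear in $k$ also achieve constant factors, against adaptive [8] and non-adaptive [9] deletions. These results do not cover (1). Robust coresets for regression [10] select data points rather than features. For an arbitrary monotone function, the skew two-families theorem [11] gives (2) with $\rho=1$ and exponentially many features (Appendix C.2). We know of no earlier polynomial bound for least squares with $\rho$ near one, and of no superlinear lower bound.

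We use several classical ideas. The numbers $\rho_j$ are the sharp worst-case rates of conjugate gradients [12], and tridiagonal quadratics are standard hard instances for first-order methods [13]. Polynomial approximation was used to localize matrix inverses in [14]. Our algorithm screens features by a variant of leverage scores [15]. Letting failures select a root-to-leaf path is familiar from lower bounds for fault-tolerant BFS structures [16].

**Main contributions:**

- For least squares, we construct instances on which every factor above $\rho_j$ requires $\Omega(k\min\{s,\tau\}^{j})$ features.
- We give an algorithm that reaches every factor below $\rho_j$ with $O(k\min\{s,\tau\}^{j-1})$ features. This determines the optimal size up to constants, for all $s,\tau$ and every fixed $\rho\in(0,1)$ other than the thresholds.
- At size exactly $k$ and with $\tau=\lceil ck\rceil$, we show that the factor in [1] can be raised to $1/\kappa$, but not beyond $1/(1+c(\kappa-1))+o(1)$.
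- For general concave objectives, we show that $O(k)$ features suffice below $\rho_1$, while $2^{\Omega(\min\{s,\tau\})}$ are needed above it.

## 2 Preliminaries

Throughout, $s,\tau\ge1$, $k=s+\tau$ and $r=\min\{s,\tau\}$. We fix $\kappa>1$. Hidden constants depend only on $\kappa$ and $\rho$, and in particular not on $d$. We write $P_A$ for the projection onto the coordinate subspace $\mathbb R^A$.

**Normalization.** Let $\sigma=\frac{\kappa-1}{\kappa+1}$. Rescaling $x$ and shifting $l$ do not change $f$, so we may assume $m=2(1-\sigma)$, $L=2(1+\sigma)$ and $l(0)=0$. With $b=\frac12\nabla l(0)$, smoothness and strong concavity give

$$\frac{\|P_Ab\|^2}{1+\sigma}\le f(A)\le\frac{\|P_Ab\|^2}{1-\sigma}. \tag{3}$$

For least squares, $X^\top X=I-\sigma M$ with $M$ symmetric and $\|M\|\le1$. Writing $M_A=P_AMP_A$, we have

$$l(x)=2b^\top x-x^\top(I-\sigma M)x,\qquad f(A)=(P_Ab)^\top(I-\sigma M_A)^{-1}P_Ab. \tag{4}$$

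Every such pair $(b,M)$ is a least squares instance: take $X=(I-\sigma M)^{1/2}$ and $y=X^{-1}b$.

**Definition 1 (Robust size).** A set $S$ is *$\rho$-robust* if it satisfies (2). Let $N_{\rm LS}(\rho)$ be the least integer such that every least squares instance with condition number at most $\kappa$ has a $\rho$-robust set of at most that size. Define $N_{\rm conc}(\rho)$ in the same way for general $l$.

**Definition 2 (Chebyshev thresholds).** Let $\omega=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, so that $\cosh\omega=1/\sigma$. For $j\ge0$, let

$$\rho_j:=1-T_j(1/\sigma)^{-2}=\tanh^2(j\omega).$$

The thresholds increase from $\rho_0=0$ to $1$. We have $\rho_1=1-\sigma^2=4\kappa/(\kappa+1)^2$ and $\rho_j\le4j^2/\kappa$.

**Chebyshev guarantee.** For $A\subseteq V$, put $z_i^A=(MP_A)^ib$. Note that $\|P_Az_i^A\|\le\|P_Ab\|$. The following lemma is a perturbed form of the conjugate gradient bound.

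**Lemma 1.** *For $j\ge1$ and $\rho<\rho_j$, there is $\eta=\eta(\kappa,j,\rho)>0$ with the following property. If, in a least squares instance, $A\subseteq W$ and*

$$\|P_{W\setminus A}z_i^A\|\le\eta\sqrt{f(W)}\qquad(0\le i<j),$$

*then $f(A)\ge\rho f(W)$.*

Proofs not given in the main text are in the appendix.

## 3 Hard Instance and its Analysis

The features are grouped into disjoint *blocks*, which are the nodes of a forest. The features that survive in a block determine which of its children is useful. A few deletions can therefore single out any one of many leaves.

Fix a depth $j\ge1$ and a power of two $q\ge2$, and assume $r\ge2jq$. Let $n$ be the largest power of $q$ with $n\le r/(2j)$.

- There are $\lfloor\tau/(2n)\rfloor$ roots. Each has $n$ features, identified with a vector space over $\mathbb F_q$.
- Each block at depth $1,\dots,j-1$ has $n$ features, identified with a vector space over $\mathbb F_2$.
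- Each block at depth less than $j$ has one child for each of its linear hyperplanes.
- The blocks at depth $j$ are leaves, with $\lfloor s/2\rfloor$ features each.

Every non-leaf block has at least $n/q$ children. Since $s\tau\ge kr/2$ and $n>r/(2jq)$, the total number $\Lambda$ of features in leaves satisfies

$$\Lambda\ \ge\ \frac{\tau}{4n}\Big(\frac nq\Big)^j\frac s3\ \ge\ \frac{k\,r^j}{24\,q^j(2jq)^{j-1}}. \tag{5}$$

For a nonempty set $Z$, let $\psi_Z=\mathbf 1_Z/\sqrt{|Z|}$, and put $\psi_\emptyset=0$. For a hyperplane $H$ of a block $Z$, with density $p=|H|/|Z|\in\{1/q,1/2\}$, define $h_H$ by

$$\psi_H=\sqrt p\,\psi_Z+\sqrt{1-p}\,h_H. \tag{6}$$

We have $\langle\psi_H,\psi_Z\rangle=\sqrt p$, and $\langle\psi_H,\psi_{H'}\rangle=p$ for distinct hyperplanes of $Z$. Hence the vectors $\psi_Z$ and $h_H$, over all blocks and hyperplanes, are orthonormal. Also,

$$P_H\psi_Z=\sqrt p\,\psi_H,\qquad P_Hh_H=\sqrt{1-p}\,\psi_H. \tag{7}$$

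Let $Z(H)$ be the child attached to $H$. The instance is

$$b=\sqrt q\sum_{Z\text{ root}}\psi_Z,\qquad M=\sum_H\Big(h_H\psi_{Z(H)}^\top+\psi_{Z(H)}h_H^\top\Big). \tag{8}$$

The matrix $M$ swaps disjoint pairs of orthonormal vectors and vanishes on their orthogonal complement. Thus $\|M\|=1$, however large the branching is. Its diagonal is zero, so the columns of $X$ have unit norm.

### 3.1 Lower bound

**Intermediate results.** For $p,\phi\in[0,1]$, put $p_0=p$, $p_j=\phi$, and $p_i=\frac12$ for $0<i<j$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,j$, with zero diagonal and $J_{i-1,i}=\sqrt{(1-p_{i-1})p_i}$. Define

$$\Phi(p,\phi):=e_0^\top(I-\sigma J)^{-1}e_0.$$

**Lemma 2.** *The function $\Phi$ is positive and continuous on $[0,1]^2$, and $\Phi(0,0)=\rho_j\,\Phi(0,1)$.*

Fix a leaf $Y$. Let $Z_0,\dots,Z_j=Y$ be the path from its root, and let $H_i\subset Z_i$ be the hyperplane with $Z(H_i)=Z_{i+1}$. Let $E_Y$ consist of all roots other than $Z_0$, together with the sets $Z_i\setminus H_i$ for $i<j$. Let $O_Y=H_0\cup\dots\cup H_{j-1}\cup Y$. These two sets are disjoint, and

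$$|E_Y|\le\tau/2+jn\le\tau,\qquad |O_Y|\le jn+s/2\le s.$$

The key lemma shows that after this deletion, features off the path cannot compensate for missing features of $Y$.

**Lemma 3.** *If $H_0\cup\dots\cup H_{j-1}\subseteq D\subseteq V\setminus E_Y$ and $\phi=|D\cap Y|/|Y|$, then $f(D)=\Phi(1/q,\phi)$.*

*Proof.* The set $D\cap Z_i$ has density $p_i$ in $Z_i$, where $p_0=1/q$. Put $\chi_i=\psi_{D\cap Z_i}$. For $0\le i\le j$,

$$M\chi_i=\sqrt{p_i}\,h_{H_{i-1}}+\sqrt{1-p_i}\,\psi_{Z_{i+1}}, \tag{9}$$

$$M_D\chi_i=\sqrt{p_i(1-p_{i-1})}\,\chi_{i-1}+\sqrt{(1-p_i)p_{i+1}}\,\chi_{i+1}. \tag{10}$$

In both equations, the first term is absent for $i=0$ and the second for $i=j$.

For $i<j$, Eq. (9) follows from (6) and (8), since $M\psi_{Z_0}=0$. For $i=j$, the vector $\chi_j-\sqrt\phi\,\psi_Y$ is supported on $Y$ and orthogonal to $\psi_Y$, so $M$ annihilates it. Eq. (10) follows by applying $P_D$ to (9) and using (7) and $P_D\psi_Y=\sqrt\phi\,\chi_j$.

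Let $Q$ have columns $\chi_0,\dots,\chi_j$. Eq. (10) says that $M_DQ=QJ$, so $(I-\sigma M_D)^{-1}Q=Q(I-\sigma J)^{-1}$. Finally, $P_Db=\chi_0=Qe_0$ and $\chi_0^\top Q=e_0^\top$. Substituting into (4) proves the claim. ∎

**Theorem 1.** *Let $j\ge1$ and $\rho>\rho_j$. There is a constant $C=C(\kappa,j,\rho)$ such that, whenever $r\ge C$, there are a least squares instance and a distribution on sets $E$ of size at most $\tau$ satisfying*

$$\Pr_E\big[f(S\setminus E)\ge\rho f(\mathrm{OPT}_{(s,V\setminus E)})\big]\le\frac{C\,|S|}{k\,r^j}\qquad\text{for every }S\subseteq V.$$

*Proof.* By Lemma 2, we can fix a large $q$ and a small $\phi_0>0$ such that $\Phi(1/q,\phi)<\rho\,\Phi(1/q,1)$ for all $\phi\le\phi_0$. Take the instance (8), and let $E=E_Y$ for a uniformly random leaf $Y$. Put $\phi=|S\cap Y|/|Y|$.

Apply Lemma 3 to $(S\setminus E)\cup H_0\cup\dots\cup H_{j-1}$ and to $O_Y$. By monotonicity,

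$$f(S\setminus E)\le\Phi(1/q,\phi),\qquad f(\mathrm{OPT}_{(s,V\setminus E)})\ge\Phi(1/q,1).$$

Success therefore requires $\phi>\phi_0$. Since $\mathbb E\phi\le|S|/\Lambda$, this has probability at most $|S|/(\phi_0\Lambda)$. Eq. (5) completes the proof. ∎

The distribution of $E$ does not depend on $S$. The bound thus also applies to randomized selection against a non-adaptive adversary, with $|S|$ replaced by its expectation.

## 4 Algorithm and its Guarantees

The algorithm starts with the features that have the largest gradient entries. It then adds features that could become useful through their correlation with those already selected.

Fix $j\ge1$ and $\rho<\rho_j$, and let $\varepsilon=\min\{1,\eta/(3j)\}$, with $\eta$ from Lemma 1. Order the features by decreasing $|b_v|$. For an integer $a\ge1$, let $G_a$ consist of the first $\tau+\lceil a/\varepsilon^2\rceil$ features, or all of them if there are fewer. For a subspace $U$ with orthogonal projection $\Pi_U$, let

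$$\mathrm{Lev}_a(U):=\{v\in V:\ \|\Pi_UMe_v\|^2>\varepsilon^2/a\}.$$

**Algorithm 1 (Krylov-Screening).**

1. Set $S_0=G_s$.
2. If $s\le\tau$, set $S_{t+1}=S_t\cup\mathrm{Lev}_s(\mathbb R^{S_t})$ for $t=0,\dots,j-2$. Return $S=S_{j-1}$.
3. If $\tau<s$, let $K=\lceil\varepsilon^{-2}\rceil$. For $t=0,\dots,K^j-1$, set

$$\begin{aligned}
U_{t,0}&=\operatorname{span}(P_{S_t}b)+\mathbb R^{G_\tau},\\
U_{t,i}&=P_{S_t}MU_{t,i-1}+\mathbb R^{\mathrm{Lev}_\tau(U_{t,i-1})}\qquad(1\le i\le j-2),\\
S_{t+1}&=S_t\cup\textstyle\bigcup_{i=0}^{j-2}\mathrm{Lev}_s(U_{t,i}).
\end{aligned}$$

Return $S=S_{K^j}$.

For fixed $\kappa$ and $\rho$, this takes polynomially many arithmetic operations. Step 3 uses the fact that few deletions move the vectors $z_i^A$, up to a small error, only within a subspace of low dimension.

### 4.1 Approximation guarantee

**Intermediate results.** The first lemma bounds what the two screening rules can miss.

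**Lemma 4.** *Let $|F|\le a$ and $|E|\le\tau$.*

*(i) If $F\cap G_a=\emptyset$, then $\|P_Fb\|\le\varepsilon\|P_{G_a\setminus E}b\|$.*

*(ii) If $F\cap\mathrm{Lev}_a(U)=\emptyset$ and $x\in U$, then $\|P_FMx\|\le\varepsilon\|x\|$.*

*(iii) $|\mathrm{Lev}_a(U)|\le a\dim(U)/\varepsilon^2$.*

Combining these estimates with Lemma 1 gives the guarantee.

**Lemma 5.** *Algorithm 1 returns a $\rho$-robust set of size $O(kr^{j-1})$.*

**Main result.** The upper and lower bounds match.

**Theorem 2.** *Let $\kappa>1$, $j\ge1$ and $\rho_{j-1}<\rho<\rho_j$. For all $s,\tau\ge1$,*

$$N_{\rm LS}(\rho)=\Theta\big((s+\tau)\min\{s,\tau\}^{\,j-1}\big).$$

*Proof.* The upper bound is Lemma 5. For $j\ge2$ and $r$ above a constant, the lower bound is Theorem 1 at depth $j-1$. In the remaining cases it suffices to prove $\Omega(k)$. Take $d=k$, $M=0$ and $b=\mathbf 1$. Then $f(A)=|A|$, and (2) forces $|S|\ge\tau+\rho s\ge\rho k$. ∎

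**Interpretation.** In the linear regime $\tau=\lceil ck\rceil$, with $c\in(0,1)$ fixed, the optimal size is $\Theta(k^j)$, where

$$j=\big\lceil\operatorname{artanh}(\sqrt\rho)/\omega\big\rceil.$$

For large $\kappa$ and $\rho=1-\delta$ near one, this exponent is about $\frac14\sqrt\kappa\ln(4/\delta)$. Without deletions, $\lceil\kappa s\ln(1/\delta)\rceil$ features suffice. Deletions thus move the condition number from a multiplicative factor into the exponent.

For example, $\kappa=100$ gives the following values.

| Number of features | $O(k)$ | $O(k^2)$ | $O(k^3)$ | $O(k^4)$ | $O(k^5)$ |
|---|---|---|---|---|---|
| Supremum of attainable $\rho$ | 0.039 | 0.145 | 0.290 | 0.443 | 0.582 |

A natural strategy is to store $\tau+1$ disjoint solutions of size $O(s)$, so that one survives intact. This uses $O(kr)$ features. By Theorem 1, as $r\to\infty$ it cannot guarantee any fixed factor above $\rho_2\le16/\kappa$.

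## 5 Applications

We now return to two aspects of the setting in [1]: a budget of exactly $k$ features, and objectives that need not be quadratic.

### 5.1 Selecting Exactly $k$ Features

**Proposition 1.** *(i) For every $l$, the $k$ features with the largest $|b_v|$ form a $(1/\kappa)$-robust set.*

*(ii) There is a least squares instance on which every $S$ with $|S|\le k$ satisfies*

$$f(S\setminus E_S^*)\le\frac{f(\mathrm{OPT}_{(s,V\setminus E_S^*)})}{1+(\kappa-1)\max\{0,\ \tau/k-1/s\}}.$$

Part (i) extends the standard analysis of oblivious selection [2, 3] to deletions. Part (ii) concerns the exact quantity bounded in [1]. Together they show that its optimal order in the linear regime is $1/\kappa$.

### 5.2 General Concave Objectives

The polynomial bounds of Section 4 use the linearity of the gradient. Without it, only the first threshold remains.

**Theorem 3.** *If $0<\rho<\rho_1$, then $N_{\rm conc}(\rho)=\Theta(k)$. If $\rho_1<\rho\le1$, then*

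$$2^{\Omega(r)}\le N_{\rm conc}(\rho)\le s\binom ks.$$

*In the linear regime, the optimal size therefore jumps from $\Theta(k)$ to $2^{\Theta(k)}$ at $4\kappa/(\kappa+1)^2$.*

## 6 Conclusion

We have determined, up to constant factors, the number of features needed for deletion-robust least squares. Each further factor of $\min\{s,\tau\}$ in size buys the accuracy of one more conjugate gradient iteration. For general concave objectives, passing the first threshold already requires exponentially many features.

Two questions remain. We have not determined the size at $\rho=\rho_j$ itself. Also, as in [1], the final fit may use all surviving features. If it must be $s$-sparse, as in [8, 9], our lower bounds still hold, but we do not know whether they are tight.

# Appendix

Appendix A proves the lemmas of Sections 2 and 3. Appendix B analyzes the algorithm. Appendix C proves the results of Section 5.

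## A Proofs from Sections 2 and 3

### A.1 Proof of Lemma 1

Let $x^*=(I-\sigma M_W)^{-1}P_Wb$ and $\|x\|_W^2=x^\top(I-\sigma M_W)x\le2\|x\|^2$. Then $f(W)=\|x^*\|_W^2$, and

$$f(W)-l(x)=\|x-x^*\|_W^2\qquad\text{for }x\in\mathbb R^W.$$

The function

$$g(t)=\frac{1-T_j(t)/T_j(1/\sigma)}{1-\sigma t}=\sum_{i<j}g_it^i$$

is a polynomial, because its numerator vanishes at $1/\sigma$. Put $w_i=M_W^iP_Wb$ and $\hat x=\sum_ig_iw_i$. Then $x^*-\hat x=T_j(M_W)x^*/T_j(1/\sigma)$. Since $|T_j|\le1$ on $[-1,1]$,

$$\|x^*-\hat x\|_W\le\sqrt{(1-\rho_j)f(W)}.$$

Let $u_i=P_Az_i^A$. We have $w_0-u_0=P_{W\setminus A}z_0^A$ and

$$w_i-u_i=P_WM(w_{i-1}-u_{i-1})+P_{W\setminus A}z_i^A.$$

By induction, $\|w_i-u_i\|\le(i+1)\eta\sqrt{f(W)}$ for $i<j$.

The vector $\sum_ig_iu_i$ is supported on $A$. With $\Gamma=\sum_i(i+1)|g_i|$, the triangle inequality gives

$$f(W)-f(A)\le\big(\sqrt{1-\rho_j}+\sqrt2\,\Gamma\eta\big)^2f(W).$$

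Take $\eta=(\sqrt{1-\rho}-\sqrt{1-\rho_j})/(\sqrt2\,\Gamma)$. ∎

### A.2 Proof of Lemma 2

Summing the inequalities

$$2J_{i-1,i}|x_{i-1}x_i|\le(1-p_{i-1})x_{i-1}^2+p_ix_i^2$$

gives $\|J\|\le1$. Hence $I-\sigma J$ is positive definite, and $\Phi$ is positive and continuous.

By Cramer's rule, $\Phi$ is a ratio of two tridiagonal determinants. These depend on the off-diagonal entries only through the products $J_{i-1,i}J_{i,i-1}$. We may therefore replace these two entries by $1-p_{i-1}$ and $p_i$, respectively. It follows that $\Phi(0,\phi)=x_0$, where $x$ is the unique solution of

$$x_0-\sigma x_1=1,\qquad x_i=\tfrac\sigma2(x_{i-1}+x_{i+1})\quad(0<i<j),\qquad x_j=\sigma\phi\,x_{j-1}.$$

Recall that $1/\sigma=\cosh\omega$. For $\phi=1$, the homogeneous equations are solved by $x_i\propto\cosh((j-i)\omega)$. Then $\sigma x_1/x_0=1-\tanh\omega\,\tanh(j\omega)$.

For $\phi=0$, they are solved by $x_i\propto\sinh((j-i)\omega)$. Then $\sigma x_1/x_0=1-\tanh\omega\,\coth(j\omega)$.

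The first equation now gives

$$\Phi(0,1)=\frac{\coth(j\omega)}{\tanh\omega},\qquad\Phi(0,0)=\frac{\tanh(j\omega)}{\tanh\omega}.$$

Thus $\Phi(0,0)/\Phi(0,1)=\tanh^2(j\omega)=\rho_j$. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4

(i) If $F\ne\emptyset$, then $G_a\setminus E$ has at least $a/\varepsilon^2$ features, and each precedes every $v\in F$. Thus $b_v^2\le\frac{\varepsilon^2}{a}\|P_{G_a\setminus E}b\|^2$. Sum over $F$.

(ii) For $v\in F$, we have $|(Mx)_v|=|\langle\Pi_UMe_v,x\rangle|\le\varepsilon\|x\|/\sqrt a$. Square and sum over $F$.

(iii) This follows from $\sum_v\|\Pi_UMe_v\|^2=\|\Pi_UM\|_{\rm F}^2\le\dim U$. ∎

### B.2 Proof of Lemma 5

**Size.** We have $|S_0|=O(k)$. If $s\le\tau$, each of the $j-1$ rounds multiplies the size by at most $1+s/\varepsilon^2$, by Lemma 4(iii).

If $\tau<s$, then $\dim U_{t,0}=O(\tau)$ and $\dim U_{t,i}\le(1+\tau/\varepsilon^2)\dim U_{t,i-1}$. Each of the constantly many rounds therefore adds $O(s\tau^{j-1})$ features. In both cases, $|S|=O(kr^{j-1})$.

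**Robustness.** Fix $E$ with $|E|\le\tau$. Let $O=\mathrm{OPT}_{(s,V\setminus E)}$ and $B=\sqrt{2f(O)}$. We may assume $f(S\setminus E)<f(O)$. By (3),

$$\|P_Az_i^A\|\le\|P_{S\setminus E}b\|\le B\qquad\text{for all }A\subseteq S\setminus E,\ i\ge0. \tag{11}$$

It suffices to find $A\subseteq S\setminus E$ such that

$$\|P_{O\setminus A}z_i^A\|\le2j\varepsilon B\qquad(0\le i<j). \tag{12}$$

Indeed, $2j\varepsilon B\le\eta\sqrt{f(A\cup O)}$. Lemma 1 with $W=A\cup O$ then gives $f(S\setminus E)\ge f(A)\ge\rho f(O)$.

**Case $s\le\tau$.** Take $A=O\cap S$ and write $z_i=z_i^A$. We show by induction that

$$\|P_{O\setminus S_i}z_i\|\le(i+1)\varepsilon B\qquad(0\le i<j).$$

This implies (12), since $O\setminus A\subseteq O\setminus S_i$.

For $i=0$, use Lemma 4(i) and (11). For $i\ge1$, write

$$z_i=MP_{A\cap S_{i-1}}z_{i-1}+MP_{A\setminus S_{i-1}}z_{i-1}.$$

On $O\setminus S_i$, the first term has norm at most $\varepsilon B$, by Lemma 4(ii) and (11). The second has norm at most $i\varepsilon B$, by induction.

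**Case $\tau<s$.** Put $A_t=S_t\setminus E$, $z_{t,i}=z_i^{A_t}$ and $u_{t,i}=P_{A_t}z_{t,i}$. We show in three steps that some $A_t$ satisfies (12).

*Step 1: the subspaces approximate the iterates.* For $t<K^j$ and $i\le j-2$, let $x_{t,i}$ be the projection of $u_{t,i}$ onto $U_{t,i}$. By (11), $\|x_{t,i}\|\le B$. We claim that

$$\|u_{t,i}-x_{t,i}\|\le(i+1)\varepsilon B. \tag{13}$$

Let $E'=S_t\cap E$. For $i=0$,

$$u_{t,0}=P_{S_t}b-P_{E'\cap G_\tau}b-P_{E'\setminus G_\tau}b.$$

The first two terms lie in $U_{t,0}$. The third has norm at most $\varepsilon B$, by Lemma 4(i) and $G_\tau\subseteq G_s\subseteq S$.

For $i\ge1$, put $x=x_{t,i-1}$ and $F=\mathrm{Lev}_\tau(U_{t,i-1})$. By induction, $u_{t,i}=P_{A_t}Mu_{t,i-1}$ is within $i\varepsilon B$ of

$$P_{A_t}Mx=P_{S_t}Mx-P_{E'\cap F}Mx-P_{E'\setminus F}Mx.$$

The first two terms lie in $U_{t,i}$. The third has norm at most $\varepsilon B$, by Lemma 4(ii). This proves (13).

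*Step 2: little is missed by the next round.* For $t<K^j$ and $i<j$,

$$\|P_{O\setminus S_{t+1}}z_{t,i}\|\le(i+1)\varepsilon B. \tag{14}$$

For $i=0$, this is Lemma 4(i). For $i\ge1$, write $z_{t,i}=Mx_{t,i-1}+M(u_{t,i-1}-x_{t,i-1})$. Apply Lemma 4(ii) to the first term and (13) to the second.

*Step 3: some round changes little.* Start with the interval $I_{-1}=[0,K^j]$ and the vector $y_0=P_{S\setminus E}b$. For $i=0,\dots,j-1$, suppose that $\|y_i\|\le B$, and cut $I_{i-1}$ into $K$ intervals $[\alpha,\beta]$ of equal length. The corresponding sets $A_\beta\setminus A_\alpha$ are disjoint. Hence one of these intervals, $I_i=[\alpha_i,\beta_i]$, satisfies

$$\|P_{A_{\beta_i}\setminus A_{\alpha_i}}y_i\|\le B/\sqrt K\le\varepsilon B. \tag{15}$$

Set $y_{i+1}=MP_{A_{\alpha_i}}y_i$, which again has norm at most $B$.

The last interval has the form $[t,t+1]$, and $\alpha_i\le t<\beta_i$ for every $i<j$. For this $t$,

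$$z_{t,i+1}-y_{i+1}=MP_{A_t}(z_{t,i}-y_i)+MP_{A_t\setminus A_{\alpha_i}}y_i.$$

The vectors $z_{t,0}$ and $y_0$ agree on $S\setminus E$. Induction and (15) therefore give $\|P_{S\setminus E}(z_{t,i}-y_i)\|\le i\varepsilon B$. Using (15) once more,

$$\|P_{A_{t+1}\setminus A_t}z_{t,i}\|\le(i+1)\varepsilon B\qquad(0\le i<j). \tag{16}$$

Since $O\cap E=\emptyset$, we have $O\setminus A_t\subseteq(O\setminus S_{t+1})\cup(A_{t+1}\setminus A_t)$. Adding (14) and (16) proves (12) for $A=A_t$. ∎

## C Proofs from Section 5

### C.1 Proof of Proposition 1

(i) The set $S\setminus E$ contains the first $s$ features of $V\setminus E$, or all of them if there are fewer. Hence $\|P_{S\setminus E}b\|\ge\|P_Ob\|$ for every $O\subseteq V\setminus E$ with $|O|\le s$. Now use (3) and $\frac{1-\sigma}{1+\sigma}=1/\kappa$.

(ii) Take $\tau+1$ disjoint groups of $s$ features. Let $b=\mathbf 1$ and $M=2\Pi-I$, where $\Pi$ projects onto the vectors that are constant on each group. By (4), $f$ is additive over groups, and $t$ features from one group have value

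$$\frac{t}{1+\sigma-2\sigma t/s}.$$

Every deletion leaves some group intact, so the benchmark is at least $s/(1-\sigma)$.

From each group with $t$ features in $S$, delete $\lfloor t\tau/k\rfloor$ of them. This uses at most $\tau$ deletions. Continue arbitrarily until $\tau$ features are deleted or $S$ is exhausted. At most $s$ features remain, with at most $\beta s$ in each group, where $\beta=\lceil s^2/k\rceil/s$.

Hence $f(S\setminus E_S^*)\le s/(1+\sigma-2\sigma\beta)$, and the ratio is at most

$$\frac{1-\sigma}{1+\sigma-2\sigma\beta}=\frac1{1+(\kappa-1)(1-\beta)}.$$

Finally, $1-\beta\ge\max\{0,\tau/k-1/s\}$. ∎

### C.2 Proof of Theorem 3

**Below the threshold.** The bound $\Omega(k)$ was shown in the proof of Theorem 2. For the upper bound, we use Theorem 1.2 of [17]. It states that, for an $m$-strongly concave and $L$-smooth function, one gradient step with exact line search multiplies the gap to the maximum by at most $\big(\frac{L-m}{L+m}\big)^2=1-\rho_1$.

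Take $S=G_s$, with $\varepsilon$ to be chosen. Fix $E$ and $O$ as in Appendix B.2, and again assume $f(S\setminus E)<f(O)$. Eq. (3) and Lemma 4(i) give $\|P_{O\setminus S}b\|\le\varepsilon\sqrt{2f(O)}$. On $\mathbb R^O$, define

$$\tilde l(x)=l(x)-2\langle P_{O\setminus S}b,x\rangle.$$

Its gradient at zero lies in $\mathbb R^{O\cap S}$, and $\tilde l=l$ on that subspace. One gradient step from zero therefore shows that $f(O\cap S)\ge\rho_1\max\tilde l$.

By strong concavity, the maximizer $x^*$ of $l$ on $\mathbb R^O$ satisfies $(1-\sigma)\|x^*\|^2\le f(O)$. Since $2/(1-\sigma)=\kappa+1$,

$$f(S\setminus E)\ge\rho_1\tilde l(x^*)\ge\rho_1\big(1-2\varepsilon\sqrt{\kappa+1}\big)f(O).$$

For a small enough constant $\varepsilon$, this is at least $\rho f(O)$.

**Lower bound above the threshold.** Fix $\varepsilon>0$ with $\rho_1+4\varepsilon<\rho$, and an integer $q\ge4^{1/\varepsilon}$. Let $n=\lfloor r/q\rfloor$. We may assume $n\ge1$, since bounded $r$ is covered by $N_{\rm conc}(\rho)\ge\tau+1\ge2$.

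At most $2^nq^{(1-\varepsilon)n}$ words of $[q]^n$ agree with a given word in more than $\varepsilon n$ positions. The greedy Gilbert–Varshamov argument gives a code $\mathcal C$ of size at least $(q^\varepsilon/2)^n\ge2^n$ in which distinct words agree in at most $\varepsilon n$ positions.

The features are the cells of the grid $[n]\times[q]$, together with one private feature $v_\pi$ for each $\pi\in\mathcal C$. Let $H_\pi=\{(i,\pi_i):i\in[n]\}$, and put

$$w_\pi=\frac{\psi_{H_\pi}+e_{v_\pi}}{\sqrt2},\qquad \nu_\pi=\frac{\psi_{H_\pi}-e_{v_\pi}}{\sqrt2}.$$

Let $\mathcal K$ be the convex hull of zero and all the $w_\pi$. Let $b$ equal $n^{-1/2}$ on the grid and zero elsewhere. Define

$$l(x)=2b^\top x-\|x\|^2-(\kappa-1)\operatorname{dist}(x,\mathcal K)^2.$$

The squared distance to a closed convex set is convex and $2$-smooth. Thus $l$ is $2$-strongly concave and $2\kappa$-smooth.

Suppose that $v_\pi\notin S$. Let $E$ be the grid minus $H_\pi$, so that $|E|\le nq\le\tau$. The set $O=H_\pi\cup\{v_\pi\}$ avoids $E$ and has $n+1\le s$ features. The vector $x=(w_\pi+\nu_\pi/\kappa)/\sqrt2$ is supported on $O$ and lies within $1/(\sqrt2\kappa)$ of $\mathcal K$. Therefore

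$$f(O)\ge1+\frac1\kappa-\frac{1+\kappa^{-2}}2-\frac{\kappa-1}{2\kappa^2}=\frac{\kappa+1}{2\kappa}.$$

Now let $x$ be supported on $S\setminus E$, and put $t=\langle\psi_{H_\pi},x\rangle$. Then $b^\top x=t$, $\|x\|\ge|t|$ and $\langle\nu_\pi,x\rangle=t/\sqrt2$.

By the choice of the code, $\langle\nu_\pi,y\rangle\le\varepsilon/2$ for all $y\in\mathcal K$. With $t'=\max\{0,t-\varepsilon\}$, this gives $\operatorname{dist}(x,\mathcal K)\ge t'/\sqrt2$. Hence

$$l(x)\le2\varepsilon+2t'-\frac{\kappa+1}2t'^2\le2\varepsilon+\frac2{\kappa+1}.$$

It follows that $f(S\setminus E)/f(O)\le\rho_1+4\varepsilon<\rho$. Every $\rho$-robust set must therefore contain all the private features, of which there are at least $2^{\lfloor r/q\rfloor}$.

**Upper bound above the threshold.** We use the skew two-families theorem [11]. Suppose that pairs $(O_i,E_i)$ satisfy $|O_i|\le s$, $|E_i|\le\tau$, $O_i\cap E_i=\emptyset$, and $O_i\cap E_{i'}\ne\emptyset$ for $i<i'$. The theorem states that there are at most $\binom{s+\tau}{s}$ such pairs.

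Rank the sets of size at most $s$ by decreasing value. For each $E$, choose the first set that avoids it. List the distinct chosen sets $O_i$ in rank order, each with a deletion $E_i$ for which it was chosen. These pairs satisfy the hypotheses above. The union of the $O_i$ is thus $1$-robust and has at most $s\binom ks$ features. ∎
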